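# Which deep ReLU nets realize spatial sparseness?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep ReLU nets realize spatial sparseness by switching on over $s$ prescribed cubes of a partition of $[0,1]^d$ into $N^d$ cubes and vanishing on all the others. For every fixed depth and dimension $d\ge2$, we determine up to logarithmic factors which layer widths make this possible. Counting weights is not enough. The layers below the last hidden layer must either contain $s$ weights themselves, or have widths whose product reaches $N$. Consequently two hidden layers need about $\min\{s,N\}+\sqrt s$ neurons, while three need about $\sqrt s$. A polynomial gap remains when a constant relative $L^2$ error is allowed. For $s\le N$ and polynomially bounded weights, the least number of neurons in two hidden layers is then $N^{o(1)}\min\{s,(sN^{d-1})^{1/(d+1)}\}$.

## I. Introduction

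Many target functions occupy only a small part of their input space. Following Lin [12], Chui, Lin, Zhang and Zhou [6] call a function $s$-sparse in $N^d$ partitions if it is supported on $s$ of the $N^d$ sub-cubes of $[0,1]^d$. Their basic tool is a ReLU version of the localized approximation of [5]. It is a net with two hidden layers and $4d+1$ neurons that equals one on a cube and zero outside a slightly larger cube. A sum of $s$ copies realizes any sparse support. The aim of [6] is to show that a suitable structure exists, and the choice among structures is explicitly put aside.

We ask which structures can realize every support of $s$ cubes. The theory of memorization suggests an answer. Two hidden layers with $O(\sqrt s)$ neurons fit arbitrary labels at $s$ points [10], [18], and for broad families of structures the number of points that can be fitted is essentially the number of weights [16]. One may therefore expect any structure with about $s$ weights to work.

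This expectation is false, because a localizing net must also vanish on the rest of the input space. Our first theorem identifies one further obstruction and proves that, up to logarithmic factors, there is no other. Our second theorem treats the mean square error used in learning theory, where a different exponent appears. The table shows the resulting numbers of neurons, up to factors $N^{o(1)}$.

| Task | Hidden layers | Neurons | Case $s=N$ |
|---|---|---|---|
| Exact localization | $2$ | $\min\{s,N\}+\sqrt s$ | $N$ |
| Constant relative $L^2$ error, $s\le N$ | $2$ | $\min\{s,(sN^{d-1})^{1/(d+1)}\}$ | $N^{d/(d+1)}$ |
| Exact localization | fixed $L\ge3$ | $\sqrt s$ | $N^{1/2}$ |

Section II states the structure theorem. Section III states the mean square theorem and compares both with earlier work. The upper bounds are proved in Section IV and the lower bounds in Section V.

## II. Structure Theorem for Realizing Spatial Sparseness

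### A. Deep ReLU nets and localization

Throughout, $d\ge2$ and $N\ge4$. We dilate the input space to $\Omega:=[0,N]^d$, which only rescales the first-layer weights. Write
$$
G:=\{0,\dots,N-1\}^d,\qquad Q_z:=z+[0,1]^d,\qquad S_\Lambda:=\bigcup_{z\in\Lambda}Q_z\quad(\Lambda\subseteq G).
$$
For $0<\tau<1/2$, the *core* of $Q_z$ is $z+[\tau,1-\tau]^d$.

Let $\sigma(t):=\max\{t,0\}$ and $n_0:=d$. A net with *structure* $(n_1,\dots,n_L)$ is a function $g=\vec a\cdot\vec h_L$, where
$$
\vec h_0(x)=x,\qquad \vec h_k=\sigma(W_k\vec h_{k-1}+\vec b_k)\in\mathbb R^{n_k}.
$$
We attach two numbers to its first $k$ layers:
$$
P_k:=\sum_{j=1}^kn_{j-1}n_j,\qquad \Pi_k:=n_1n_2\cdots n_k .
$$
The first counts weights. The second controls the number of linear pieces along a line.

We say that $g$ *localizes* $\Lambda$ with margin $\tau$ if $0\le g\le1$ on $\Omega$ and
$$
g=1\ \text{ on the core of }Q_z\ \ (z\in\Lambda),\qquad g=0\ \text{ on }Q_z\ \ (z\in G\setminus\Lambda).
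$$
By [6, Proposition 1], the structure $(4ds,s)$ localizes every $\Lambda$ with $|\Lambda|\le s$.

### B. Structures that localize every sparse set

**Theorem 1.** *Let $L\ge2$ and $1\le s\le N^d$. There are constants $c,C>0$ depending only on $d$ and $L$ with the following properties.*

*(a) Suppose that every $\Lambda\subseteq G$ with $|\Lambda|\le s$ is localized, with some margin, by a net with structure $(n_1,\dots,n_L)$. Then*
$$
P_L\log N\ge cs\log\frac{2N^d}{s}\qquad\text{and}\qquad P_{L-1}\log N\ge cs\log\frac{cN}{\Pi_{L-1}}. \tag{1}
$$

*(b) Suppose that*
$$
P_L\ge s\qquad\text{and}\qquad\big(P_{L-1}\ge s\ \text{ or }\ \Pi_{L-1}\ge N\big), \tag{2}
$$
*and let $\lambda:=\lceil C\log^5N\rceil$. Then every $\Lambda\subseteq G$ with $|\Lambda|\le s$ is localized, with any prescribed margin $\tau$, by a net with structure $(\lambda n_1,\dots,\lambda n_L)$ and parameters bounded by $(N/\tau)^C$.*

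Part (a) puts no restriction on the parameters. If (1) holds, then (2) holds after all widths are multiplied by $O(\log N)$. Hence (2) is necessary and sufficient up to logarithmic factors in the widths. It says that the last hidden layer cannot locate the support by itself. The earlier layers must either store the $s$ positions or resolve the whole partition.

The order of the layers therefore matters. For $s=N$ and $m=\lceil\sqrt s\rceil$, the structure $(m,m,1)$ satisfies (2). The structure $(1,m,m)$ has as many neurons and about as many weights, but it misses (1) by a power of $N$.

For $L=2$, condition (2) amounts to $n_1n_2\gtrsim s$ and $n_1\gtrsim\min\{s,N\}$. For $L\ge3$ it holds with $n_1=n_2=\lceil\sqrt s\rceil$. This gives the first and third rows of the table. In particular, the cost with two hidden layers stays at about $N$ throughout the range $N\le s\le N^2$.

Theorem 1 also applies to the class $Lip^{(N,s,r,c_0)}$ of smooth sparse functions on $[0,1]^d$ from [6]. Let $0<r\le1$ and $|f|\le1$, and let $N^*$ be a multiple of $N$. Round the values of $f$ at the centers of the finer partition to $O(\log N^*)$ signed binary digits, and localize each digit with a small margin. This gives a net with three hidden layers and $O(\sqrt s\,(N^*/N)^{d/2}\log^6N^*)$ neurons. It attains the $L^p$ error $O((N^*)^{-r}(s/N^d)^{1/p})$ of [6, Proposition 2] for $1\le p<\infty$, and it is itself $s$-sparse in $N^d$ partitions.

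## III. Two Hidden Layers in Mean Square Approximation

### A. The cost of approximate localization

Exact vanishing is a rigid requirement. We now replace it by
$$
\|g-\mathbf 1_{S_\Lambda}\|_{L^2(\Omega)}\le\varepsilon\|\mathbf 1_{S_\Lambda}\|_{L^2(\Omega)}, \tag{3}
$$
with any fixed $\varepsilon<1$. The zero function achieves $\varepsilon=1$. As in the hypothesis spaces of [6], we consider polynomially bounded parameters.

**Theorem 2.** *Let $0<\varepsilon<1$ and $1\le s\le N$.*

*(a) For $A,\eta>0$ there are $c,N_0>0$, depending only on $d,\varepsilon,A,\eta$, with the following property. If $N\ge N_0$,*
$$
n_1\le cs\qquad\text{and}\qquad n_1^d\,n_2\le sN^{d-1-\eta}, \tag{4}
$$
*then there is a set $\Lambda$ with $|\Lambda|=s$ for which no net with structure $(n_1,n_2)$ and parameters bounded by $N^A$ satisfies (3).*

*(b) Suppose that $n_1\ge s$ or $n_1^dn_2\ge sN^{d-1}$. Then for every $\Lambda$ with $|\Lambda|\le s$, (3) holds for a net with structure $(\lambda n_1,\lambda n_2)$ and parameters bounded by $N^C$. Here $\lambda:=\lceil C\log^{2d+2}N\rceil$, and $C$ depends only on $d$ and $\varepsilon$.*

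Minimizing $n_1+n_2$ gives the second row of the table. If $s\le N^{1-1/d-\eta}$, the lower bound is $cs$. In that range the sum of $s$ localized nets from [6] is optimal among nets with two hidden layers, up to a constant factor. Yet one more hidden layer reduces the number of neurons to $O(\sqrt s\log^5N)$.

We prove (a) with $\mathbf 1_{S_\Lambda}$ replaced by $f_\Lambda:=\sum_{z\in\Lambda}\chi(\cdot-z)$, for any fixed nonzero $\chi\in L^2$ supported in $Q_0$. The constants may then depend on $\chi$. For smooth $\chi$, a small multiple of $N^{-r}f_\Lambda(N\cdot)$ belongs to $Lip^{(N,s,r,c_0)}$. Take it as the regression function, with uniform inputs. Every estimator with values in the nets of (a) then has excess risk at least $\varepsilon^2$ times that of the zero predictor, whatever the size of the data.

We do not determine the mean square cost for $s>N$ or for unbounded parameters, and we have not optimized the logarithmic factors.

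### B. Comparison with earlier work

There are three differences between our results and the closest earlier ones.

First, [5], [12] and [6] provide particular localizing structures and compare them with shallow nets. Theorem 1 treats all structures of each fixed depth, with matching bounds.

Second, memorization results [10], [16], [18] constrain a net at the data points, and robust versions [7] constrain it on balls around them. Neither requires the net to vanish on the rest of the input space. That requirement produces the second condition in (2).

Third, Safran [13], [14] separates deeper nets as the input dimension grows. Here the dimension is fixed, the targets are arbitrary unions of cubes, and the exponents are determined from both sides.

Several ingredients are borrowed.

- In the constructions, giving a neuron a different task on each slab is familiar from [10], [18], and random signs combined with batches appear in [16]. We also use Maurey's sampling argument [2], the ridgelet reconstruction formula [4], the sawtooth expansion of $t^2$ [17], the classical paraboloid lifting, and a covering argument of Cartan type.
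- In the lower bounds, activation patterns are counted as in [3] and linear pieces as in [15]. The failure of shallow ReLU nets to have compact support is known; see [9]. Collapsing a layer near a point that its hyperplanes miss is used in [13], [14].
- The proof of Theorem 2(a) uses the fact, central to [8], that ridge functions have spectra on lines. Its reduction to a few relevant neurons is in the spirit of the random restrictions of [11].

## IV. Upper Bound Estimates

Write $\ell:=\log N$. The letters $c,C$ denote positive constants that may change from line to line. Every parameter chosen in Subsections A and B is at most $(N/\tau)^C$, as the formulas show.

We use two standard facts freely. A continuous piecewise linear function of $w\cdot x$ with $m$ pieces is a linear combination of $O(m)$ neurons. A nonnegative quantity, such as a coordinate of $x\in\Omega$, passes through a layer using one neuron.

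We say that $h$ *selects* $T\subseteq G$ if $h\ge1$ on the core of $Q_z$ for $z\in T$, and $h\le0$ on $Q_z$ for $z\in G\setminus T$. Then $\sigma(h)-\sigma(h-1)$ localizes $T$. A sum of functions that localize disjoint sets localizes their union. It therefore suffices to partition $\Lambda$ into sets that can be selected.

### A. Four lemmas

The first lemma splits a set into a clustered part and a few parts that are spread over parallel slabs.

**Lemma 1.** *Let $a,b\in\mathbb N$ and $|\Lambda|\le ab$. Then $\Lambda$ is a disjoint union of a set $\Lambda_0$ and at most $C\ell$ sets $\Lambda_1,\Lambda_2,\dots$ with the following properties.*

*(i) $\Lambda_0$ is covered by balls whose radii are at least $1$ and sum to at most $3a$.*

*(ii) For each $i\ge1$ there are a unit vector $\theta$ and at most $a$ closed intervals $I_\beta$ at mutual distance at least $1$. Each $Q_z$ with $z\in\Lambda_i$ lies in one of the slabs $\{\theta\cdot x\in I_\beta\}$, and each slab contains at most $Cb\ell$ of these cubes.*

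*Proof.* Put $z\in\Lambda$ into $\Lambda_0$ if, for some $\rho\ge1$, the closed ball of radius $\rho$ about $z$ contains at least $b\rho$ points of $\Lambda$. By Vitali's lemma, a disjoint family of such balls covers $\Lambda_0$ after tripling. The radii of the disjoint balls sum to at most $|\Lambda|/b\le a$. This proves (i).

For $z\in\Lambda\setminus\Lambda_0$, summation over dyadic shells gives
$$
\sum_{z'\in\Lambda\setminus\{z\}}|z-z'|^{-1}\le Cb\ell .
$$
Let $\Delta:=2\sqrt d+1$. Choose $\theta$ uniformly on the sphere, and sort the remaining points into bins according to $\lfloor\theta\cdot z/\Delta\rfloor$. Since $\Pr\{|\theta\cdot v|\le\Delta\}\le C/|v|$, the bin of any given point has expected size at most $Cb\ell$. By Markov's inequality, for some $\theta$ at least half of the remaining points lie in bins of size at most $2Cb\ell$.

Split these bins by the parity of their index. Within each parity, merge consecutive bins into blocks, closing a block as soon as it has at least $b$ points. There are at most $a$ blocks, each of size at most $Cb\ell$. For each block let $I_\beta$ be the convex hull of its values $\theta\cdot z$, enlarged by $\sqrt d$ at both ends. The gaps are at least $\Delta-2\sqrt d=1$.

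This gives two sets as in (ii). Remove them and repeat. The process ends after $C\ell$ rounds. ∎

**Lemma 2.** *Let $|\theta|=1$, and let $I_1<\dots<I_a$ be closed bounded intervals at mutual distance at least $\gamma\in(0,1]$. There is a layer of $(d+2)a$ neurons with the following property. For any affine functions $u_1,\dots,u_a$, some linear combination of these neurons equals $u_\beta$ on $\{x\in\Omega:\theta\cdot x\in I_\beta\}$ for every $\beta$.*

*Proof.* Put $t_\beta:=\min I_\beta-\gamma/2$ and $\delta:=\gamma/(2N)$. For $\xi\in\{1,x_1,\dots,x_d\}$, the function
$$
\delta^{-1}\big[\sigma(\theta\cdot x-t_\beta+\delta\xi)-\sigma(\theta\cdot x-t_\beta)\big]
$$
equals $\xi$ on the slabs of index at least $\beta$ and vanishes on the earlier ones. Use these functions to form $u_\beta-u_{\beta-1}$, where $u_0:=0$, and sum over $\beta$. ∎

We next fix a ridge profile. Let $\psi$ be the even function with $\|\psi\|_{L^2(\mathbb R)}=1$ whose Fourier transform is a positive multiple of $\omega^{-2}\sin^{2d+2}(\omega/2)$. It is a multiple of the $2d$-th central difference of the hat function. Thus it is continuous, piecewise linear and supported in $[-d-1,d+1]$, and its moments of order below $2d$ vanish.

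If $\varphi\in\{\psi,\psi*\psi\}$ and $w$ is uniform in the ball $|w|\le W$, then
$$
|\mathbf E_w\varphi(w\cdot x)|\le C(1+W|x|)^{-2d-1}. \tag{5}
$$
By scaling it suffices to check this for $W=1$. The expectation is then $|x|^{-1}\int\varphi(t)p(t/|x|)\,dt$, where $p$ is the density of one coordinate of $w$. Since $p$ is smooth near zero, subtracting its Taylor polynomial of degree $2d-1$ gives (5).

**Lemma 3.** *Let $a,b\in\{1,\dots,N^d\}$ and $|\Lambda|\le ab$. Suppose that $\Lambda$ is covered by balls whose radii are at least $1$ and sum to at most $3a$. Then there are a layer of $Ca\ell^3$ neurons and a partition of $\Lambda$ into $Cb$ sets, each selected by a linear combination of these neurons.*

*Proof.* *Step 1: A localized kernel.* Let $w$ be uniform in a ball about the origin, and put $K(x):=\mathbf E_w(\psi*\psi)(w\cdot x)$. Since $(\psi*\psi)(0)=1$, we can fix the radius, at most $1$ and depending only on $d$, so that $|K-1|\le1/12$ on $Q_0$. By (5), there is an integer $D=D(d)$ with
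$$
\sum_{v\in D\mathbb Z^d\setminus\{0\}}\sup_{Q_v}|K|\le\frac1{12}.
$$
We treat the $D^d$ residue classes separately. So assume that $\Lambda$ is a nonempty subset of $X:=G\cap(z_0+D\mathbb Z^d)$.

*Step 2: Random groups and signs.* Let each $z\in\Lambda$ independently choose a uniform group in $\{1,\dots,b\}$ and a uniform sign. Let $\epsilon_{j,z}$ be that sign if $z$ chooses group $j$. Put $\epsilon_{j,z}:=0$ for all other $z\in X$. Define
$$
c_j(w,t):=\sum_z\epsilon_{j,z}\psi(t-w\cdot z),\qquad F_j(x):=\mathbf E_w\int c_j(w,t)\psi(w\cdot x-t)\,dt .
$$
Then $F_j=\sum_z\epsilon_{j,z}K(\cdot-z)$, so Step 1 gives
$$
|F_j-\epsilon_{j,z}|\le1/6\quad\text{on }Q_z,\qquad z\in X. \tag{6}
$$

Let $\mu(w,t)$ count the $z\in\Lambda$ with $|t-w\cdot z|\le d+2$, and put $q:=\mu/b+\mathbf 1_{\{\mu>0\}}$. For each $w$ we have $\int\mu\,dt\le Cab$. The covering assumption shows that $\{t:\mu>0\}$ has length at most $Ca$. Hence
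$$
Z:=\mathbf E_w\int q(w,t)\,dt\le Ca .
$$

We claim that the groups and signs can be chosen so that
$$
|c_j(w,t)|\le C\ell\sqrt{q(w,t)}\qquad\text{for all }j,w,t. \tag{7}
$$
Define $\mu'$ like $\mu$, with $d+1$ in place of $d+2$. For fixed $j,w,t$, the sum $c_j$ has independent, centered, bounded terms with total variance at most $C\mu'/b$. Bernstein's inequality gives $|c_j|\le C(\sqrt{\ell\mu'/b}+\ell)$ with probability at least $1-N^{-C'}$. Here $C'$ can be made arbitrarily large by increasing $C$.

Take a union bound over $j$ and over a net of mesh $cN^{-d-1}$ in the set of $(w,t)$ with $|t|\le CN$. Each $c_j$ is $CN^{d+1}$-Lipschitz and vanishes where $\mu=0$. Also, the value of $\mu'$ at the net point nearest to $(w,t)$ is at most $\mu(w,t)$. This proves (7).

*Step 3: One sample for all groups.* Draw $(w_i,t_i)$, $1\le i\le m$, independently with density $q/Z$ with respect to the law of $w$ times Lebesgue measure. Put
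$$
\tilde F_j(x):=\frac1m\sum_{i=1}^m\frac{Zc_j(w_i,t_i)}{q(w_i,t_i)}\psi(w_i\cdot x-t_i).
$$
Each term has mean $F_j(x)$. By (7), and since $q\ge1$ wherever $q\neq0$, each term is bounded by $Ca\ell$ and has second moment at most $Ca\ell^2$. Bernstein's inequality yields
$$
\Pr\{|\tilde F_j(x)-F_j(x)|>1/12\}\le2\exp\big(-cm/(a\ell^2)\big).
$$
Both functions are $N^C$-Lipschitz. Take $m=\lceil Ca\ell^3\rceil$, and use a union bound over $j$ and a net in $\Omega$. We obtain a sample with $|\tilde F_j-F_j|\le1/6$ on $\Omega$ for all $j$.

*Step 4: Removing the other residue classes.* By (6), the function $h_j^\pm:=\pm3\tilde F_j-1$ is at least $1$ on the cubes with $\epsilon_{j,z}=\pm1$. It is at most $0$ on all other cubes indexed by $X$. Put
$$
U(x):=\sum_{i=1}^d\operatorname{dist}\Big(x_i,\ \bigcup_{z\in\Lambda}[z_i+\tau,z_i+1-\tau]\Big).
$$
Each coordinate takes at most $Ca$ values on $\Lambda$, so $U$ needs $Ca$ neurons. It vanishes on the cores indexed by $\Lambda$, and it is at least $\tau$ on $Q_z$ for $z\notin X$. Hence $h_j^\pm-\tau^{-1}\|h_j^\pm\|_\infty U$ selects $\{z:\epsilon_{j,z}=\pm1\}$. ∎

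Covering by unit balls and taking $b=1$ gives a special case that we use repeatedly:

$(*)$ Every nonempty $T\subseteq G$ splits into $C$ sets, each selected by a shallow net with $C|T|\ell^3$ neurons.

Finally, let $\kappa$ be the piecewise linear interpolant of $t^2$ at the integers. Define
$$
\Phi(x):=\sum_{i=1}^d\big[\kappa(x_i)+\sigma(\tau-\operatorname{dist}(x_i,\mathbb Z))\big],\qquad u_z(x):=\sum_{i=1}^d\big[(2z_i+1)x_i-z_i(z_i+1)\big].
$$

**Lemma 4.** *We have $\Phi=u_z$ on the core of $Q_z$, and $\Phi\ge u_z+\tau$ on every other cube. If $\Pi_k\ge N$, then on $\Omega$ the function $\Phi$ is a net with structure $(Cn_1,\dots,Cn_k)$.*

*Proof.* The identity on the core is immediate. The function $\kappa$ is convex, and its slope jumps by $2$ at each integer. So each coordinate makes a nonnegative contribution to $\Phi-u_z$. On another cube, some $x_i$ lies outside $(z_i,z_i+1)$, say at distance $\delta\ge0$ from it. That coordinate contributes at least $2\delta+\sigma(\tau-\delta)\ge\tau$.

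For the last claim we may assume that all $n_j\le N$. Put $M_j:=n_{j+1}\cdots n_k$, so that $M_0\ge N$ and $M_k=1$. Let $v_j(t):=\operatorname{dist}(t,2M_j\mathbb Z)$, and let $\kappa_j$ interpolate $t^2$ at $M_j\mathbb Z$. On $[0,N]$ we have $v_0(t)=t$ and $\kappa_0(t)=M_0t$.

The functions $v_j$ and $\kappa_j-\kappa_{j-1}$ are even and $2M_{j-1}$-periodic, and they have at most $3n_j$ pieces on $[0,M_{j-1}]$. For $j=k$ the same holds for $\sigma(\tau-\operatorname{dist}(t,\mathbb Z))$. Any such function $f$ satisfies $f=f\circ v_{j-1}$. Thus layer $j$ computes these functions from $v_{j-1}$, and passes on $\kappa_{j-1}$, with $Cn_j$ neurons. ∎

### B. Proof of Theorem 1(b)

Since $P_L\ge s$, there is a smallest $k$ with $n_{k-1}n_k\ge s/L$. If $k=1$, then $(*)$ localizes $\Lambda$ in the first two layers, and the remaining layers pass on the result.

Let $k\ge2$. Put $a:=\min\{n_{k-1},s\}$ and $b:=\lceil s/a\rceil\le Ln_k$, and apply Lemma 1. Pass $x$ through the first $k-2$ layers. By Lemma 3, $\Lambda_0$ is localized with $Ca\ell^3$ neurons in layer $k-1$ and $Cb$ neurons in layer $k$.

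Now fix a nonempty $\Lambda_i$ with $i\ge1$. The function
$$
V(x):=\operatorname{dist}\Big(\theta\cdot x,\bigcup_\beta I_\beta\Big)
$$
needs $Ca$ neurons in layer $k-1$. Enlarge each $I_\beta$ by $1/4$ at both ends, so that $V\ge1/4$ outside the enlarged slabs. Put the neurons of Lemma 2 for the enlarged slabs into layer $k-1$ as well.

*Case 1: $k\le L-1$.* Apply $(*)$ to the cubes of $\Lambda_i$ in slab $\beta$. This gives sets $T_{\beta,j}$, $j\le C$, selected by functions
$$
\sum_{l=1}^m\big[\sigma(u^+_{\beta,j,l})-\sigma(u^-_{\beta,j,l})\big],\qquad m\le Cb\ell^4,
$$
with affine, possibly zero, $u^\pm_{\beta,j,l}$. Lemma 2 provides linear combinations $u^\pm_{j,l}$ of layer $k-1$ that equal $u^\pm_{\beta,j,l}$ on the enlarged slab $\beta$, for every $\beta$. Put
$$
H_j:=\sum_{l=1}^m\big[\sigma(u^+_{j,l})-\sigma(u^-_{j,l})\big].
$$
Then $H_j-4\|H_j\|_{L^\infty(\Omega)}\sigma(V)$ selects $\bigcup_\beta T_{\beta,j}$. Hence $\Lambda_i$ is localized with $Ca$, $Cb\ell^4$ and $C$ neurons in layers $k-1$, $k$ and $k+1$.

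*Case 2: $k=L$.* Here $P_{L-1}<s$, so (2) gives $\Pi_{L-1}\ge N$. By Lemma 4, we can make $\Phi$ a linear combination of layer $L-1$.

Split $\Lambda_i$ into $Cb\ell$ sets $T$, each with at most one cube in each slab. For each $T$, Lemma 2 gives a function $u$ that equals $u_z$ on the enlarged slab containing $Q_z$, for $z\in T$, and equals $-1$ on the other enlarged slabs. By Lemma 4 and $\Phi\ge0$, the function
$$
1+\tau^{-1}(u-\Phi)-4\big(1+\tau^{-1}\|u\|_{L^\infty(\Omega)}\big)V
$$
selects $T$. Hence $\Lambda_i$ is localized with $Cb\ell$ neurons in layer $L$.

In both cases, place the nets for the $C\ell$ sets side by side and add their outputs. Layer $j$ then has at most $C\ell^5n_j$ neurons. ∎

### C. Proof of Theorem 2(b)

Fix $\tau:=\varepsilon^2/(8d)$. A net that localizes $T$ with this margin is within $\frac\varepsilon2\sqrt{|T|}$ of $\mathbf 1_{S_T}$ in $L^2(\Omega)$. If $n_1\ge s$, the claim therefore follows from $(*)$.

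Otherwise put $a:=n_1<s\le N$, $b:=\lceil s/a\rceil$ and $R:=\lceil N/a\rceil$. The assumption gives $bR^{d-1}\le2^dn_2$. Apply Lemma 1, and localize $\Lambda_0$ by Lemma 3. It remains to treat the sets $\Lambda_i$ with $i\ge1$.

*Step 1: An approximate identity.* Let $K_1(x):=\int_{|w|\le1}\psi(w\cdot x)\,dw$. By (5), $(1+|x|)K_1$ is integrable. Fourier inversion of $\psi$ and monotone convergence give
$$
\int K_1=\lim_{\delta\to0}\int K_1(x)e^{-\delta|x|^2}dx=(2\pi)^{d-1}\int\hat\psi(\omega)|\omega|^{-d}d\omega>0 .
$$
For an integer $W\ge1$, let $k_W:=W^dK_1(W\cdot)/\int K_1$. We have $\|\mathbf 1_{S_T}-\mathbf 1_{S_T}(\cdot-y)\|_2^2\le C|y||T|$, so Minkowski's inequality gives
$$
\|\mathbf 1_{S_T}-\mathbf 1_{S_T}*k_W\|_2^2\le C|T|/W\qquad(T\subseteq G). \tag{8}
$$
Moreover,
$$
(\mathbf 1_{Q_z}*k_W)(x)=c_dW^d\,\mathbf E\,\psi(w\cdot(x-y)),
$$
where $w$ is uniform in $|w|\le W$ and $y$ is independent and uniform in $Q_z$.

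*Step 2: Sampling within cells.* Divide $\Omega$ into cells by the hyperplanes $x_j\in R\mathbb Z$. Independently for each $z\in\Lambda_i$, let $f_z$ be the average of $m:=W^{2d}R^{d-1}$ independent copies of $c_dW^d\psi(w\cdot(x-y))$. Since $\mathbf E_w\psi(w\cdot v)^2\le C/(W|v|)$, the integral of the variance of $f_z$ over the cell containing $Q_z$ is at most
$$
CW^{2d-1}R^{d-1}/m=C/W .
$$

Let $f(x)$ be the sum of $f_z(x)$ over those $z\in\Lambda_i$ whose cubes lie in the same slab and the same cell as $x$. Put $f:=0$ outside the slabs. On each intersection of a slab with a cell, bound the bias by (8) and add the variances. This gives a realization with
$$
\|f-\mathbf 1_{S_{\Lambda_i}}\|^2_{L^2(\Omega)}\le C|\Lambda_i|/W .
$$
Take $W:=\lceil C\ell/\varepsilon^2\rceil$. By the Cauchy–Schwarz inequality, the errors for all $i\ge1$ sum to at most $\frac\varepsilon4\sqrt{|\Lambda|}$.

*Step 3: Realization by two hidden layers.* Label the cells by $\sum_{j=1}^da^{j-1}\lfloor x_j/R\rfloor$. For small $\gamma>0$, a shallow net $\nu$ with $Ca$ neurons equals this label except within distance $\gamma$ of the cell faces. Apply Lemma 2 to the intervals $I_\beta$ together with their complementary intervals in $[-dN,dN]$, the latter shortened by $\gamma$ at both ends.

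In each slab, list the at most $Cb\ell m$ terms $\psi(w\cdot(x-y))$ that occur in $f$. Let $B:=\sqrt d\,WN+d+1$. On a slab that has a $j$-th term, prescribe $u_j:=w\cdot(x-y)-B\nu_0$, where $\nu_0$ labels the cell of that term. On all other slabs, including the complementary ones, prescribe $u_j:=B$.

Away from the transition zones, $\psi(u_j+B\nu)$ equals the $j$-th term in its own cell and vanishes in the other cells. Hence the net
$$
\frac{c_dW^d}{m}\sum_j\psi(u_j+B\nu)
$$
equals $f$ outside a set of measure at most $CN^d\gamma$. Both functions are bounded by $N^C$, independently of $\gamma$. Taking $\gamma=N^{-C'}$ with $C'$ large makes the total additional error at most $\varepsilon/4$.

Altogether we have used $Ca\ell^3$ neurons in the first layer and $C\ell^2bm\le C\ell^{2d+2}n_2$ in the second. All parameters are at most $N^C$. ∎

## V. Proof of the Lower Bounds

### A. Activation patterns

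The *pattern* of a net at $x$ records which neurons receive a positive input. For an integer $\rho\ge1$, call $z+[-\rho,\rho]^d$ the *$\rho$-box* of $z$. Let $\mathcal B_\rho$ be the set of $z\in G$ whose $\rho$-box lies in $\Omega$ and carries more than one pattern.

**Lemma 5.** *Fix a structure $(n_1,\dots,n_k)$. The following hold with $C=C(d,k)$.*

*(i) As the parameters vary, the restriction of the pattern to $\Omega\cap\frac12\mathbb Z^d$ takes at most $(NP_k)^{CP_k}$ values. This restriction determines $\mathcal B_\rho$.*

*(ii) For all parameters, $|\mathcal B_\rho|\le C\rho\,\Pi_kN^{d-1}$.*

*Proof.* We use the following bound [1, Theorem 8.3]. For $M\ge p$ polynomials $f_i$ of degree at most $j$ in $p$ real variables, the vector $(\mathbf 1_{\{f_i>0\}})_{i\le M}$ takes at most $2(2eMj/p)^p$ values.

Once the states of the first $j-1$ layers are fixed at all the points, the inputs of layer $j$ at these points are polynomials of degree at most $j$ in at most $2P_k$ parameters. Applying the bound layer by layer, repeating polynomials if necessary, gives the count in (i).

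The points with a given pattern form a convex set. So the pattern is constant on a box if and only if it is the same at all vertices. This completes (i).

Along a line, layer $j$ cuts each interval on which the earlier pattern is constant into at most $n_j+1$ intervals. Hence the pattern changes at most $2^k\Pi_k$ times. If $z\in\mathcal B_\rho$, some edge of its box has different patterns at its two ends. Each of the $d(N+1)^{d-1}$ axis-parallel lattice lines meeting $\Omega$ contains at most $2\rho\,2^k\Pi_k$ such edges. Each edge belongs to at most $2^{d-1}$ boxes. This proves (ii). ∎

### B. Proof of Theorem 1(a)

Each inequality in (1) is trivial if the weight count on its left exceeds $N^d$. In proving it we may therefore assume the opposite.

Append the neuron $\sigma(g-1/2)$ to a localizing net $g$. Its states at the centers of the cubes determine $\Lambda$. The number of sets $\Lambda$ is at least
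$$
\max\{2^s,(N^d/s)^s\}\ge(2N^d/s)^{s/2}.
$$
Lemma 5(i) now gives the first inequality.

For the second, let $X$ consist of the $z\in G$ with $z_i\equiv2\pmod4$ and $z_i\le N-2$ for all $i$. Then $|X|\ge(N/8)^d$. Let $g$ localize $\Lambda\subseteq X$, and form $\mathcal B_2$ from the first $L-1$ layers of $g$. We claim that $\Lambda\subseteq\mathcal B_2$.

Suppose that $z\in\Lambda\setminus\mathcal B_2$. The first $L-1$ layers are then affine on the $2$-box of $z$. Using $\sigma(-t)=\sigma(t)-t$, we can write $g$ on this box as an affine function plus $\sum_ic_i\sigma(u_i)$. Here $c_i\ne0$, and the hyperplanes $\{u_i=0\}$ are distinct and meet the open box.

Since $d\ge2$, each such hyperplane has a point in the open box that lies outside $Q_z$ and on none of the other hyperplanes. The function $g$ is not differentiable at that point, although it vanishes nearby. So the sum is empty. Then $g$ is affine on the box, hence zero there, contradicting $g=1$ on the core. The claim follows.

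Let $s':=\min\{s,|X|\}\ge8^{-d}s$. By Lemma 5(ii), a fixed set $\mathcal B_2$ contains at most a fraction $(C\Pi_{L-1}/N)^{s'}$ of the $s'$-element subsets of $X$. Every such subset lies in some $\mathcal B_2$, so Lemma 5(i) gives
$$
1\le N^{CP_{L-1}}\big(C\Pi_{L-1}/N\big)^{s'} .
$$
Taking logarithms completes the proof. ∎

### C. Proof of Theorem 2(a)

Let $\chi$ be supported in $Q_0$ with $\|\chi\|_2=1$, so that $\|f_\Lambda\|_2^2=|\Lambda|$. We choose $\Lambda$ at random. For each admissible net we then construct a test function that is close to $f_\Lambda$ and almost orthogonal to the net. Constants may depend on $d,\varepsilon,A,\eta,\chi$, and $N$ is large.

Put $\delta:=(1-\varepsilon)^2/144$. Choose a real $\phi$ with $\hat\phi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ and $\|\phi-\chi\|_2\le\delta$. The autocorrelation of $\phi-\chi$ decays faster than any power. Hence there is an integer $D$ such that, with $X:=G\cap D\mathbb Z^d$,
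$$
\Big\|\sum_{z\in\Gamma}(\phi-\chi)(\cdot-z)\Big\|_2^2\le2\delta^2|\Gamma|\qquad\text{for all }\Gamma\subseteq X. \tag{9}
$$
Set
$$
\alpha:=\frac{\eta}{2d+3},\quad H:=\frac N{n_1},\quad R:=\lceil HN^{-\alpha}\rceil,\quad J:=HN^{-2\alpha},\quad\rho:=\lceil N^\alpha\rceil .
$$
From (4) and $s\le N$ we get $n_2\le N^d$ and $H\ge N^{\eta/d}\ge N^{2\alpha}$. Thus $J\ge1$ and $\rho\le R$.

*Step 1: Choice of the support.* Let $\Lambda$ be a uniformly random $s$-element subset of $X$. For $E\subseteq X$ and $t>0$ with $t\ge es|E|/|X|$,
$$
\Pr\{|\Lambda\cap E|\ge t\}\le\Big(\frac{es|E|}{t|X|}\Big)^t. \tag{10}
$$
We claim that the following properties hold with probability tending to one.

(P1) For every first layer with $n_1$ neurons, fewer than $\delta s$ points of $\Lambda$ either lie in $\mathcal B_R$ or have an $R$-box not contained in $\Omega$.

(P2) For $n\in\{1,n_1\}$ and every net with structure $(n,1)$, we have $|\Lambda\cap\mathcal B_\rho|<nN^{2\alpha}$.

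By Lemma 5, there are at most $N^{Cn_1}$ exceptional sets in (P1). Each has density at most $Cn_1R/N\le CN^{-\alpha}$ in $X$. By (10), the failure probability is at most $N^{Cn_1}(CN^{-\alpha})^{\delta s}$. This tends to zero if $n_1\le cs$ with $c$ small.

In (P2) there are at most $N^{Cn}$ sets $E=X\cap\mathcal B_\rho$. Since $s\le N$, each satisfies $s|E|/|X|\le CnN^\alpha$. The failure probability is at most $N^{Cn}2^{-nN^{2\alpha}}$, which also tends to zero.

Fix $\Lambda$ with both properties.

*Step 2: Few neurons bend near a typical cube.* Let $g$ have structure $(n_1,n_2)$ and parameters bounded by $N^A$. Say that a second-layer neuron *touches* $z$ if $z\in\mathcal B_\rho$ for the net formed by the first layer and this neuron. By (P2) and (4), the number of touching pairs with $z\in\Lambda$ is at most
$$
n_1n_2N^{2\alpha}\le sH^{d-1}N^{2\alpha-\eta}.
$$
Discard the exceptional points of (P1). Also discard the points touched by more than
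$$
m:=\delta^{-1}H^{d-1}N^{2\alpha-\eta}
$$
neurons. The remaining set $\Gamma$ has at least $(1-2\delta)s$ points.

For $z\in\Gamma$, the first layer is affine on the $R$-box of $z$. Thus
$$
g(z+x)=g_z(x):=\sum_{i=1}^{n_2}a_i\sigma(w_i\cdot x-t_i),\qquad x\in[-R,R]^d,
$$
where $w_i,t_i$ depend on $z$ and all coefficients are at most $N^C$. If neuron $i$ does not touch $z$, then $|t_i|\ge\rho|w_i|$.

*Step 3: A test function almost orthogonal to $g$.* Fix $z\in\Gamma$. Let $\Theta_z$ consist of the vectors $\pm w_i/|w_i|$ for the touching neurons with $w_i\ne0$. Mollify the indicator of the $J^{-1}$-neighborhood of $\Theta_z$ by a standard radial mollifier of radius $J^{-1}$. The resulting function $M_z:\mathbb R^d\to[0,1]$ is even and equals $1$ on $\Theta_z$. Its derivatives of order $k$ are at most $C_kJ^k$, and
$$
\int_{\mathbb S^{d-1}}M_z\,d\theta\le CmJ^{1-d}. \tag{11}
$$
Define
$$
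\hat\Psi_z(\xi):=\hat\phi(\xi)\big(1-M_z(\xi/|\xi|)\big),\qquad\Psi:=\sum_{z\in\Gamma}\Psi_z(\cdot-z).
$$
Each $\Psi_z$ is a real Schwartz function with integral zero. Integration by parts gives $|\Psi_z(x)|\le C_k(J/|x|)^k$ for every $k$.

Let $\phi_\theta(u)$ be the integral of $\phi$ over the hyperplane $\theta\cdot x=u$. By the Fourier slice theorem, for $|\theta|=1$,
$$
\int_{\mathbb R^d}\Psi_z(x)\sigma(\theta\cdot x-t)\,dx=(1-M_z(\theta))\int\phi_\theta(u)\sigma(u-t)\,du. \tag{12}
$$
The functions $\phi_\theta$ decay rapidly, uniformly in $\theta$, and all their moments vanish. We may therefore replace $\sigma(u-t)$ by $\sigma(t-u)$ when $t<0$. It follows that the last integral is at most $C_k|t|^{-k}$ in absolute value, for either sign of $t$.

By (12), the touching neurons contribute nothing to $\int\Psi_zg_z$. Neither do the neurons with $w_i=0$. The others contribute at most $C_kN^C\rho^{-k}$ in total. Furthermore, for $k>d+1$,
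$$
\Big|\int_\Omega g\,\Psi_z(\cdot-z)-\int_{\mathbb R^d}g_z\Psi_z\Big|\le N^C\int_{|x|\ge R}|x||\Psi_z(x)|\,dx\le C_kN^C(J/R)^k .
$$
The exponent $C$ does not depend on $k$, and both $\rho^{-1}$ and $J/R$ are at most $N^{-\alpha}$. Taking $k$ large and summing over $z$ yields
$$
\Big|\int_\Omega g\Psi\Big|\le N^{-1}. \tag{13}
$$

*Step 4: The test function is close to the target.* Let $F_\theta$ be the univariate function with Fourier transform $|\omega|^{(d-1)/2}\hat\phi(\omega\theta)$. These functions decay rapidly, uniformly in $\theta$. Plancherel's identity in polar coordinates gives
$$
\Big\|\Psi-\sum_{z\in\Gamma}\phi(\cdot-z)\Big\|_2^2=C\int_{\mathbb S^{d-1}}\int_{\mathbb R}\Big|\sum_{z\in\Gamma}M_z(\theta)F_\theta(t-\theta\cdot z)\Big|^2dt\,d\theta. \tag{14}
$$
If $z\in\Gamma$ and $|\theta\cdot z-t|\le1$, the neuron $\sigma(\theta\cdot x-t)$ changes its state in the $\rho$-box of $z$. By (P2) with $n=1$, there are at most $N^{2\alpha}$ such points. Hence
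$$
\sum_{z\in\Gamma}|F_\theta(t-\theta\cdot z)|\le CN^{2\alpha}\qquad\text{for all }\theta,t .
$$
The Cauchy–Schwarz inequality and (11) now bound (14) by
$$
CN^{2\alpha}\sum_{z\in\Gamma}\int_{\mathbb S^{d-1}}M_z(\theta)^2\|F_\theta\|_{L^1}\,d\theta\le CN^{2\alpha}smJ^{1-d}\le CsN^{(2d+2)\alpha-\eta}=CsN^{-\alpha}.
$$
Together with (9) and $|\Lambda\setminus\Gamma|\le2\delta s$, this gives
$$
\|\Psi-f_\Lambda\|_2\le\big(CN^{-\alpha/2}+\sqrt2\,\delta+\sqrt{2\delta}\big)\sqrt s\le3\sqrt{\delta s}.
$$

Suppose now that $\|g-f_\Lambda\|_{L^2(\Omega)}\le\varepsilon\sqrt s$. Then $\|g\|_{L^2(\Omega)}\le2\sqrt s$ and $\int_\Omega gf_\Lambda\ge(1-\varepsilon)s$. Therefore
$$
\int_\Omega g\Psi\ge(1-\varepsilon-6\sqrt\delta)s=\frac{1-\varepsilon}{2}\,s ,
$$
which contradicts (13) for large $N$. Taking $\chi=\mathbf 1_{Q_0}$ proves Theorem 2(a). ∎
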